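# Uniqueness and Randomization in Optimal Time-Adaptive Repeated Significance Tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leifer and Slud (2002) studied tests for the drift of a Wiener process, with adaptively chosen look times and constraints on both error probabilities. Their main theorem asserts that a randomized optimal procedure exists. We describe all the optimal procedures with at most $M$ looks. Under their assumptions, some optimal procedure is a mixture of at most three nonrandomized ones, and three can be necessary for every $M$. For smooth costs and boundedly supported priors satisfying an interval condition, every optimal procedure is determined by its first look: all later look times and decisions are unique and nonrandomized. The condition holds for every $M$ in the standard expected-sample-size problems with prior between the two hypotheses, and it holds in the two-look example of Leifer and Slud.

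Without the interval condition, the same conclusion holds for almost every small perturbation of the sampling cost, and the constrained problem then has exactly one solution. Randomization of the first look cannot always be avoided. It is needed for minimizing expected sample size with two looks, even at arbitrarily small error probabilities.

**Key words and phrases:** backward induction; behavioral decision rule; group-sequential test; Lagrange multipliers; uniqueness; variation diminishing.

## 1 Introduction

Let $W(t)$, $t\ge0$, be a Wiener process with unit variance and unknown drift $\theta$. A statistician may inspect it at most $M$ times, choosing each inspection time in the light of earlier values, and must then accept or reject $H_0:\theta\le 0$. The error probabilities at $0$ and at a fixed $\theta_1>0$ are constrained, and an average loss is to be minimized. This paper asks how many optimal procedures there are, and where they use randomization.

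### 1.1 Motivation

Leifer and Slud (2002), cited below as LS, proposed this model for Phase III clinical trials. Their Theorem 3.1 asserts the existence of an optimal behavioral (randomized) procedure, and their Remark 3.2 transfers it to discrete looks, the case of chief interest to them. For a bounded number of looks they construct one nonrandomized minimizer of the Lagrangian, breaking ties in favor of the earliest look. That minimizer need not have the prescribed error probabilities. Their results therefore allow a constrained optimum to require a random draw at every interim analysis, and allow many different optima.

Ties remain in later treatments. Schmitz (1993) developed sequentially planned tests, and Jennison and Turnbull (2006) computed optimal adaptive designs by backward induction. Novikov (2024) describes the other minimizers of the Lagrangian as those obtained by randomizing at ties. Dyrssen and Ekström (2018) treat the Wiener process with a charge per observation, and He, Yu, Cro and Billot (2026) optimize prespecified look times. To our knowledge, it has not been shown for a general number of adaptive looks that ties after the first look have probability zero.

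We prove this under an interval condition (Theorem 4.1, Proposition 5.1), and without that condition for almost all sampling costs (Theorem 6.1). The conclusion is stronger than purification in the sense of Dvoretzky, Wald and Wolfowitz (1951). Purification replaces a randomized rule by an equally good nonrandomized one. Here, once an optimal first look is fixed, every continuation but one is strictly worse.

Several ideas are borrowed. The principle that an optimal choice avoids a kink of the next value function is familiar from envelope theorems; see Clausen and Strub (2020). Lemma 4.4 is a case of variation diminishing (Karlin 1968). The monotonicity arguments in Section 5 descend from Sobel (1953), Kiefer and Weiss (1957), and Brown, Cohen and Strawderman (1979). As we recall it, random perturbation of the loss already appears in the work of Leifer and Slud surveyed by Slud (2008). Our way of handling all multipliers at once follows Bernard and Contreras (2008).

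### 1.2 Problem Formulation

Let $U$ be uniform on $[0,1]$ and independent of $W$. A *procedure* $\delta\in\mathcal D_M$ consists of times $0=\tau_0\le\tau_1\le\dots\le\tau_M=\tau<\infty$ and a decision $\chi\in\{0,1\}$, where $1$ means rejection. Each $\tau_{j+1}$ is a Borel function of $U,W(\tau_1),\dots,W(\tau_j)$, and $\chi$ is a Borel function of $U$ and all the observations. The equality $\tau_{j+1}=\tau_j$ means that sampling has ended. In particular, $\tau_1=0$ means that no data are taken.

A procedure is *nonrandomized* if it does not use $U$. A *mixture* selects one of several procedures at random before sampling. Procedures are identified when their look times, observations and decisions have the same joint law.

As in LS, the loss is
$$
L(t,z,\theta)=\begin{cases}c_1(t,\theta)+z\,c_2(\theta)+(1-z)\,c_3(t,\theta),&\theta\le0,\\ c_1(t,\theta)+(1-z)\,c_2(\theta)+z\,c_3(t,\theta),&\theta>0.\end{cases}
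$$
Thus $c_1$ prices sampling, $c_2$ a wrong decision, and $c_3$ the delay of a right one. Let $\pi$ be a prior, and put $P^\pi=\int P_\theta\,\pi(d\theta)$.

**Assumption 1.1.** The $c_i$ are nonnegative, Borel, and $\pi$-integrable for each $t$. As functions of $t$, $c_1$ and $c_3$ are continuous, nondecreasing and zero at $0$, and $c_1(t,\theta)\to\infty$ as $t\to\infty$ for $\pi$-almost every $\theta$. Either $c_3<c_2$ everywhere, or $c_2=c_3=0$.

**Assumption 1.2.** The prior has bounded support. The costs are continuously differentiable in $t>0$, and for each $a>0$ there is a constant $C_a$ with $0<\partial_tL\le C_a(1+L)$ for $t\ge a$.

Assumption 1.1 follows from the assumptions of LS and suffices for Theorem 3.1. Both assumptions are in force from Section 4 onward. Write
$$
\alpha(\delta)=P_0(\chi=1),\qquad \beta(\delta)=P_{\theta_1}(\chi=0),\qquad r(\delta)=\int E_\theta L(\tau,\chi,\theta)\,\pi(d\theta),
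$$
and call $(\alpha(\delta),\beta(\delta))$ the *strength* of $\delta$.

> **Problem $P_M$.** Given $\alpha_0,\beta_0>0$ with $\alpha_0+\beta_0<1$, minimize $r(\delta)$ over $\mathcal D_M$ subject to $\alpha(\delta)\le\alpha_0$ and $\beta(\delta)\le\beta_0$.

No bound is placed on the trial time.

### 1.3 Organization of the paper

Section 2 introduces the multipliers, and Section 3 proves existence. Section 4 proves the main theorem under the interval condition, which Section 5 verifies for five classes of problems. Section 6 removes the condition by perturbing the cost. Section 7 concerns the first look, and Section 8 records what remains open. Two examples are worked out in the Appendix.

## 2 Lagrange multiplier reformulation

For $\lambda=(\lambda_0,\lambda_1)\in[0,\infty)^2$, put
$$
r_\lambda=r+\lambda_0\alpha+\lambda_1\beta,\qquad \Psi(\lambda)=\inf_{\mathcal D_M}r_\lambda .
$$
A procedure attaining $\Psi(\lambda)$ is called *Bayes*. We call $\lambda$ a *multiplier* if it maximizes $\Psi(\lambda)-\lambda_0\alpha_0-\lambda_1\beta_0$. The following standard lemma parallels Section 2 of LS.

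**Lemma 2.1.** *A multiplier exists, and the maximum equals the optimal value of Problem $P_M$. For any multiplier, the solutions of Problem $P_M$ are exactly the Bayes procedures with*
$$
\alpha\le\alpha_0,\qquad\beta\le\beta_0,\qquad\lambda_0(\alpha-\alpha_0)=\lambda_1(\beta-\beta_0)=0.\tag{1}
$$
*Any $\lambda$ having a Bayes procedure of strength $(\alpha_0,\beta_0)$ is a multiplier.*

**Proof.** By mixing, the finite triples $(\alpha,\beta,r)$ form a convex set. A long fixed-sample test satisfies both constraints strictly. The first assertion is therefore Lagrange duality under Slater's condition (Luenberger 1969, Section 8.6). The others follow by examining equality in
$$
r(\delta)\ \ge\ r_\lambda(\delta)-\lambda_0\alpha_0-\lambda_1\beta_0\ \ge\ \Psi(\lambda)-\lambda_0\alpha_0-\lambda_1\beta_0,
$$
which holds for every feasible $\delta$ and every $\lambda$. □

Let $e_\theta(t,x)=\exp(\theta x-\theta^2t/2)$ and $\psi=\int e_\theta\,\pi(d\theta)$. Define
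$$
g_z(t,x)=\int L(t,z,\theta)e_\theta(t,x)\,\pi(d\theta)+z\lambda_0+(1-z)\lambda_1e_{\theta_1}(t,x),
$$
and set $g=\min(g_0,g_1)$ and $D=g_0-g_1$. Since $e_\theta(\tau,W(\tau))$ is the likelihood ratio of the data,
$$
r_\lambda(\delta)=E_0\,g_\chi(\tau,W(\tau)).\tag{2}
$$

## 3 Optimal Behavioral Procedures

We first prove existence, with a bound on the amount of randomization. Like LS, we use weak compactness.

**Theorem 3.1.** *Under Assumption 1.1, Problem $P_M$ has a solution that is a mixture of at most three nonrandomized procedures.*

**Proof.** Take a feasible minimizing sequence. For every $A>0$,
$$
P^\pi(\tau>t)\le\pi\{\theta:c_1(t,\theta)<A\}+r(\delta)/A,
$$
so $P^\pi(\tau>t)\to0$ as $t\to\infty$, uniformly along the sequence.

The event $B=[\tau_j\le s,\ \tau_{j+1}>t]$ depends only on $U$ and the first $j$ observations. Cauchy–Schwarz gives $P_0(B)^2\le e^{\theta^2s}P_\theta(B)$. Hence
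$$
\pi([-K,K])\,P_0(B)^2\le e^{K^2s}P^\pi(\tau>t).
$$
Choose $K$ with $\pi([-K,K])>0$. Induction on $j$ shows that all the look times are tight under $P_0$.

Under $P_0$, write $W(\tau_j)-W(\tau_{j-1})=(\tau_j-\tau_{j-1})^{1/2}X_j$, using a fresh standard normal variable when the time increment is zero. Then $X_j$ is standard normal and independent of $(\tau_1,X_1,\dots,X_{j-1},\tau_j)$. This property passes to a subsequential weak limit of $(\tau_1,X_1,\dots,\tau_M,X_M,\chi)$.

The limit law is realized by a procedure. Draw each time, and finally $\chi$, from its conditional law given the preceding coordinates. When a time increment is zero, simulate $X_j$ and omit that look.

The quantities $\alpha$, $\beta$ and $E_\theta L=E_0[L\,e_\theta(\tau,W(\tau))]$ are $P_0$-expectations of nonnegative continuous functions of the displayed vector. By the portmanteau theorem and Fatou's lemma, the limit procedure $\delta$ is feasible and optimal.

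Fix a multiplier. Conditioning on $U=v$ gives nonrandomized procedures $\delta^v$. Almost all of them are Bayes, because their average $\delta$ is Bayes. The mean of a bounded planar random vector lies in the convex hull of any set that carries its law. By Carathéodory's theorem, some mixture of at most three Bayes $\delta^v$ has the strength of $\delta$. It is a solution by Lemma 2.1. □

**Remark 3.1.** Suppose Assumption 1.2 holds and $c_2=c_3=0$. A procedure without data has $\alpha+\beta=1$, so a solution takes data and the optimal value is positive. But $\Psi(\lambda)=0$ if either coordinate of $\lambda$ vanishes. Thus multipliers have $\lambda_0,\lambda_1>0$. When $c_2=c_3=0$, we consider only such $\lambda$ from now on. □

## 4 Nonrandomized Optimal Procedures

Fix $\lambda$. Subsection 4.1 sets up backward induction. Subsection 4.2 shows that, at an optimally timed look, tied actions almost always have tangent risk functions. Subsection 4.3 excludes such tangency.

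### 4.1 Backward induction

Let $p(d,\cdot)$ be the $N(0,d)$ density. Let $Q_{t,T}$ be convolution with $p(T-t,\cdot)$, with $Q_{t,t}$ the identity. We abbreviate $f(t,\cdot)$ to $f(t)$. Define
$$
V_0=g,\qquad u_{k,T}(t)=Q_{t,T}V_{k-1}(T),\qquad V_k(t,x)=\inf_{T\ge t}u_{k,T}(t,x).\tag{3}
$$
Then $V_k\le V_{k-1}$, and induction gives $V_k=\min\{g,\inf_{T>t}u_{k,T}\}$.

With $k$ looks remaining in state $(t,x)$, an *action* is either to stop with decision $z$ or, if $k\ge1$, to look next at some $T>t$. Its *risk function* is $g_z$ or $u_{k,T}$, respectively. Let $A_k(t,x)$ be the set of actions whose risk at $(t,x)$ equals $V_k(t,x)$. We have
$$
(\partial_t+\tfrac12\partial_x^2)u_{k,T}=0\quad(t<T),\qquad
(\partial_t+\tfrac12\partial_x^2)g_z=h_z\quad(t>0),\tag{4}
$$
where $h_z=\int\partial_tL(t,z,\theta)\,e_\theta\,\pi(d\theta)$ is positive and continuous. Choose $K\ge\theta_1$ with $\pi([-K,K])=1$.

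**Lemma 4.1.** *For each $a>0$, $\log(V_k+\psi)$ is Lipschitz on $[a,\infty)\times\mathbb R$. For $t>0$, the sets $A_k(t,x)$ are nonempty and admit a Borel selection. Moreover $\Psi(\lambda)=V_M(0,0)$, and a procedure is Bayes if and only if, almost surely, each action it takes after $j$ looks belongs to $A_{M-j}(\tau_j,W(\tau_j))$.*

**Proof.** For $t\ge a$, the logarithmic derivatives of $g_z+\psi$ are bounded by $K$ in $x$ and by $C_a+K^2/2$ in $t$. The resulting Lipschitz bounds survive minima and the recursion
$$
(V_k+\psi)(t,x)=\inf_{d\ge0}E\,(V_{k-1}+\psi)(t+d,x+\sqrt d\,X),\qquad X\sim N(0,1).
$$

It follows that $u_{k,T}(t,x)$ is jointly continuous for $0<t\le T$. It is at least $\int c_1(T,\theta)e_\theta(t,x)\,\pi(d\theta)$, which tends to infinity with $T$. So the infimum in (3) is attained. If it is attained at $T=t$, then $A_{k-1}(t,x)\subset A_k(t,x)$. Induction shows that $A_k(t,x)$ is nonempty.

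The triples $(t,x,T)$ for which $t>0$ and a look at $T$ is optimal form a countable union of compact sets. A Borel selection is obtained by stopping when that is optimal, and otherwise taking the least $T$ in the first compact set with a nonempty section.

Finally, by (2) and successive conditioning, $r_\lambda(\delta)-V_M(0,0)$ is the expected sum, over the actions taken, of the nonnegative excess of their risks over $V_{M-j}$. This gives the remaining assertions. □

Fix such a selection. Let $\delta_t$ be the nonrandomized procedure that looks first at $t>0$ and then follows the selection. It is Bayes exactly when $t$ belongs to
$$
\mathcal T=\{t>0:\ u_{M,t}(0,0)=\Psi(\lambda)\}.
$$

**Lemma 4.2.** *For each $t>0$ there is a half-line of values $x$ at which stopping has strictly smaller risk than any procedure that continues from $(t,x)$, whatever its number of looks.*

**Proof.** Put $\ell=\int(c_1+c_3)e_\theta\,\pi(d\theta)\le g$, and let $B_x=[t,t+1]\times[x-1,x+1]$.

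If $\pi((0,\infty))>0$, take $z=1$ and let $x\to\infty$. Uniformly on $B_x$, both $D$ and $h_1$ tend to infinity, while $g_1-\ell$ stays bounded. Otherwise take $z=0$ and let $x\to-\infty$. Uniformly on $B_x$, $D$ is eventually negative, $h_0$ stays bounded away from zero, and $g_0-\ell=\lambda_1e_{\theta_1}\to0$. In either case, for $x$ in a half-line,
$$
g=g_z\ \text{ on }B_x,\qquad m:=\min_{B_x}h_z>2b,\quad\text{where } b:=\max_{B_x}(g_z-\ell).
$$

Start driftless $W$ at $(t,x)$. Let $\tau>t$ be the terminal time of a continuing procedure, $\sigma$ the exit time from $B_x$, and $\rho=\tau\wedge\sigma$. Since $c_1+c_3$ is nondecreasing in time, a change of measure shows that on $[\tau>\sigma]$ the conditional mean of $\ell(\tau,W(\tau))$ at time $\sigma$ is at least $\ell(\sigma,W(\sigma))$. By (4) and Itô's formula,
$$
E\,g(\tau,W(\tau))\ge E\,g_z(\rho,W(\rho))-bP(\tau>\sigma)\ge g_z(t,x)+mE(\rho-t)-bP(\tau>\sigma).
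$$
Also
$$
P(\tau>\sigma)\le E[\rho-t+(W(\rho)-x)^2]=2E(\rho-t).
$$
Since $E(\rho-t)>0$, the lemma follows. □

**Remark 4.1.** The bound $M$ is essential. Suppose any almost surely finite number of looks is allowed, and suppose a solution exists. Lemma 2.1 and Remark 3.1 apply to this class too. Choose $t>0$ with $P(\tau_1>t)>0$. On that event, insert a look at $t$ and stop if $W(t)$ lies in the half-line of Lemma 4.2. This strictly lowers $r_\lambda$, a contradiction. The argument also works if the trial time is capped at any value above the fixed-sample time. Thus Remark 3.2 of LS needs a bound on the number of looks. □

### 4.2 Ties at an optimally timed look

**Lemma 4.3.** *Suppose that a look at $t$ belongs to $A_{k+1}(t_0,x_0)$, where $0\le t_0<t$. Then, for Lebesgue-almost every $x$:*

*(i) the risk functions of all actions in $A_k(t,x)$ have the same gradient at $(t,x)$;*

*(ii) $A_k(t,x)$ consists either of one terminal decision or only of look times.*

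**Proof.** The locally Lipschitz function $V_k(t)$ is differentiable almost everywhere. At such a point, every risk function touching it from above has the same $x$-derivative.

For the time derivative, put $f(s,x)=p(s-t_0,x-x_0)V_k(s,x)$ and
$$
\Delta_n(x)=n\{f(t+1/n,x)+f(t-1/n,x)-2f(t,x)\}.
$$
The integral $\int f(s,x)\,dx=u_{k+1,s}(t_0,x_0)$ is smallest at $s=t$. Hence $\int\Delta_n\ge0$ for large $n$. By Lemma 4.1, these $|\Delta_n|$ have a common integrable bound.

Let $v,w$ be the risk functions of any two actions in $A_k(t,x)$. Both dominate $V_k$ near $(t,x)$ and equal it there. Using $v$ at $t+1/n$ and $w$ at $t-1/n$ gives
$$
\limsup_n\Delta_n(x)\le p(t-t_0,x-x_0)\,\{\partial_tv(t,x)-\partial_tw(t,x)\}.\tag{5}
$$
Taking $v=w$ shows that the left side is nonpositive. Its integral is nonnegative by the reverse Fatou lemma, so it vanishes almost everywhere. At each such $x$, (5) holds for all pairs $v,w$ in both orders. This proves (i).

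The function $D(t)$ is the exponential transform of a nonzero signed measure. It is therefore real-analytic and not identically zero, so the two terminal decisions tie at only countably many points.

Suppose next that decision $z$ and a look at $T$ are both optimal at a point where (i) holds. Then $g_z-u_{k,T}$ and its gradient vanish there. By (4), its second $x$-derivative is $2h_z>0$. Thus $V_k(t,y)\le u_{k,T}(t,y)<g_z(t,y)$ for $y\ne x$ near $x$. So $x$ is an isolated point of $\{y:V_k(t,y)=g_z(t,y)\}$. There are only countably many such points, which proves (ii). □

### 4.3 Uniqueness of the later look times

Let $\mathcal S$ be the class of continuous functions $f$ on $\mathbb R$ for which there are no $x_1<x_2<x_3$ with $f(x_1)<0$, $f(x_2)>0$ and $f(x_3)<0$. Equivalently, $f\le0$ on some interval and $f\ge0$ off it. The interval may be empty, degenerate or unbounded.

The class contains all continuous monotone functions and all continuous nonpositive functions. It is closed under multiplication by positive continuous functions. It is also closed under suprema, provided the supremum is continuous.

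**Lemma 4.4.** *(i) Let $m$ be a signed measure with all exponential moments, nonpositive on an interval and nonnegative off it. Then $f(x)=\int e^{xy}m(dy)$ belongs to $\mathcal S$.*

*(ii) Let $q\in\mathcal S$ have at most exponential growth, and let $t<T$. Then $Q_{t,T}q\in\mathcal S$. If $Q_{t,T}q$ and its first two derivatives vanish at a point, then $q\equiv0$.*

**Proof.** (i) The empty interval and the whole line are trivial. For a half-line with endpoint $l$, the function $e^{-lx}f(x)$ is monotone. Otherwise let the endpoints be $l\le l'$, and fix $x_1<x_2<x_3$. Solving two linear equations gives $a,b>0$ such that the strictly convex function
$$
ae^{(x_1-x_2)y}+be^{(x_3-x_2)y}-1
$$
vanishes at $l$ and $l'$, doubly if they coincide. Its product with $m$ is nonnegative. Multiplying by $e^{x_2y}$ and integrating gives $f(x_2)\le af(x_1)+bf(x_3)$, so $f\in\mathcal S$.

(ii) Up to a positive factor and a rescaling, $Q_{t,T}q$ is a transform as in (i). A triple zero at $x$ implies
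$$
\int R(y)q(y)p(T-t,y-x)\,dy=0
$$
for every polynomial $R$ of degree at most two. Some nonzero such $R$ satisfies $Rq\ge0$, so $q\equiv0$. □

Our structural hypothesis says that a look at a specified future time is preferred to stopping on an interval.

> **Interval condition $I_k$.** For all $0<s<T$, $\ u_{k,T}(s)-g(s)\in\mathcal S$.

This compares a look with stopping. The next lemma uses it to compare two looks.

**Lemma 4.5.** *Assume $I_k$, and let $0\le t<T<T'$. There is no $x$ at which $u_{k,T}$ and $u_{k,T'}$ have the same value and gradient at $(t,x)$.*

**Proof.** We first show, by induction on $j$, that
$$
u_{k,T'}(s)-V_j(s)\in\mathcal S\qquad(0<s\le T',\ \ 0\le j\le k-1).\tag{6}
$$
At $s=T'$ the function is nonpositive. For $s<T'$ and $j=0$, the claim is $I_k$. For $j\ge1$, (3) gives
$$
u_{k,T'}(s)-V_j(s)=\sup_{S\ge s}\{u_{k,T'}(s)-u_{j,S}(s)\}.
$$
If $S\le T'$, the term in braces equals $Q_{s,S}\{u_{k,T'}(S)-V_{j-1}(S)\}$. It lies in $\mathcal S$ by the induction hypothesis and Lemma 4.4. If $S>T'$, then
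$$
u_{j,S}(T')\ge V_j(T')\ge V_{k-1}(T'),
$$
and applying $Q_{s,T'}$ shows that the term is nonpositive. Closure under suprema proves (6).

Thus $q=u_{k,T'}(T)-V_{k-1}(T)$ lies in $\mathcal S$. By Lemma 4.2 it is positive on a half-line. Also
$$
u_{k,T'}(t)-u_{k,T}(t)=Q_{t,T}\,q.\tag{7}
$$
If the values and gradients agreed at $(t,x)$, the second $x$-derivatives would agree by (4). Then (7) would have a triple zero, contrary to Lemma 4.4. □

Say that *the first look determines the test* if every Bayes procedure agrees almost surely with $\delta_{\tau_1}$ on $[\tau_1>0]$.

**Theorem 4.1.** *Suppose Assumptions 1.1 and 1.2 hold, together with $I_1,\dots,I_{M-1}$. Then the first look determines the test.*

*If $\lambda$ is a multiplier, the solutions of Problem $P_M$ are exactly those mixtures of the $\delta_t$, $t\in\mathcal T$, and of the Bayes no-data procedures that satisfy (1). In particular, a solution with a nonrandom first look time is nonrandomized, and it is the only solution with that first look time.*

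**Proof.** Consider the $j$th look of a Bayes procedure, and put $k=M-j$. By Lemma 4.1, its time is almost surely optimal in the preceding state. Lemmas 4.3 and 4.5 show that $A_k(\tau_j,x)$ is then a singleton for almost every $x$. For $k=0$, Lemma 4.3 alone suffices.

Given $U$ and the earlier observations, $W(\tau_j)$ has a density. The next action is therefore almost surely the one prescribed by the fixed selection. This holds for each $j\ge1$ and proves the first assertion. The others follow from Lemma 2.1, since no-data procedures alone are infeasible. □

## 5 Losses Satisfying the Interval Condition

The hypotheses in this section can be checked without computing the multipliers. Call the problem *symmetric* if $c_2=c_3=0$ and both $\pi$ and $c_1$ are invariant under $\theta\mapsto\theta_1-\theta$. The reflection
$$
W(t)\mapsto\theta_1t-W(t),\qquad\chi\mapsto1-\chi\tag{8}
$$
then shows that $\Psi$ is symmetric. If $\alpha_0=\beta_0$, concavity supplies a multiplier with $\lambda_0=\lambda_1$.

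**Proposition 5.1.** *Condition $I_k$ holds for every $k$, so that Theorem 4.1 applies for every $M$, in each of these cases:*

*(a) $\pi$ is supported on $[0,\theta_1]$ and $c_2=c_3=0$;*

*(b) $\pi$ is supported on $[0,\theta_1]$, $c_1$ does not depend on $\theta$, and $c_2-c_3(t,\cdot)$ is nondecreasing on $(0,\theta_1]$ for each $t$;*

*(c) the problem is symmetric and $\lambda_0=\lambda_1$.*

*Condition $I_1$ holds, so that Theorem 4.1 applies for $M=2$, in each of these cases:*

*(d) $c_2=c_3=0$;*

*(e) $c_1$ does not depend on $\theta$, $c_3=0$, and the restriction of $c_2$ to the support of $\pi$ is nondecreasing on each of $(-\infty,0)$ and $(0,\theta_1]$, and nonincreasing on $(\theta_1,\infty)$.*

**Proof.** For $s\le T$, put $H_z=\int\{L(T,z,\theta)-L(s,z,\theta)\}e_\theta(s,\cdot)\,\pi(d\theta)$. Then
$$
g_z(s)-u_{k,T}(s)=Q_{s,T}(g_z-V_{k-1})(T)-H_z.\tag{9}
$$
The supremum of (9) over $T\ge s$ is $(g_z-V_k)(s)$. The initial values are $g_0-V_0=D^+$ and $g_1-V_0=D^-$. Since $u_{k,T}-g=\max_z(u_{k,T}-g_z)$, it suffices to show that each $u_{k,T}(s)-g_z(s)$ lies in $\mathcal S$.

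*Cases (a) and (b).* As functions of $x$, $D^-$ is nonincreasing and $H_1$ is nondecreasing. By induction, (9) is nonincreasing for $z=1$.

For $z=0$, put $\varphi=e_{\theta_1}$ in case (a) and $\varphi=\psi$ in case (b). We claim that $D/\varphi$ is nondecreasing and $H_0/\varphi$ is nonincreasing. In (a) this is immediate. In (b), $D/\psi$ is the sum of the nondecreasing function $(\lambda_1e_{\theta_1}-\lambda_0)/\psi$ and the posterior mean of a nondecreasing function of $\theta$. Likewise $H_0/\psi$ is the posterior mean of a nonincreasing function. The claim follows from monotone likelihood ratio.

The probability densities
$$
y\mapsto p(T-s,y-x)\,\varphi(T,y)/\varphi(s,x)
$$
also have monotone likelihood ratio in $x$. So, by induction, (9) divided by $\varphi(s)$ is nondecreasing for $z=0$.

*Case (c).* Divide all functions by $e_{\theta_1/2}$ and use the variable $y=x-\theta_1t/2$. The operators $Q$ keep their form, $D$ becomes odd and increasing, and $H_0=H_1$ becomes even and convex. We have
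$$
g(s)-u_{k,T}(s)=Q_{s,T}(g-V_{k-1})(T)+\min\{Q_{s,T}D^+(T),\,Q_{s,T}D^-(T)\}-H_0 .
$$
The minimum and $-H_0$ are even and nonincreasing in $|y|$. Gaussian convolution and suprema preserve this property. By induction the left side has it, which gives $I_k$.

*Cases (d) and (e).* Put $\tilde H=\int\{c_1(T,\theta)-c_1(s,\theta)\}e_\theta(T,\cdot)\,\pi(d\theta)>0$. By (9), the two functions $u_{1,T}(s)-g_z(s)$ are $Q_{s,T}\{\tilde H-D^\pm(T)\}$. Now $\tilde H-D^\pm(T)$ has the same sign as $\tilde H\mp D(T)$, which is the exponential transform of a signed measure in $\theta$.

In (d), that measure can be negative only at $\theta_1$ for the upper sign, and only at $0$ for the lower sign.

In (e), with the upper sign, it can be negative only on a final segment of $(0,\theta_1]$ and an initial segment of $(\theta_1,\infty)$. With the lower sign, it can be negative only on a final segment of $(-\infty,0)$ and at $0$.

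In every case the measure is nonpositive on one interval and nonnegative off it. Both parts of Lemma 4.4 now give $I_1$. □

**Remark 5.1.** Case (a) includes minimizing the expected sample size at $0$, at $\theta_1$, at any intermediate drift, or on average over these. Case (d) includes the two-look criterion of Hald (1975) for any boundedly supported prior. Case (e) includes a constant wrong-decision cost with any such prior. It also includes Table 1 of LS. That prior has one support point in each of $(-\infty,0)$ and $(\theta_1,\infty)$, and $c_2$ takes the successive values $50$ and $250$ on $(0,\theta_1]$. □

## 6 General Priors and Losses

We now drop the interval condition. Fix $\varepsilon>0$, let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,\varepsilon)$, and add to $c_1$ the function
$$
\gamma_\xi(t)=\sum_{n\ge1}\xi_nf_n(t),\qquad f_n(t)=2^{-n}(1-e^{-nt}).
$$
Then $0\le\gamma_\xi\le\varepsilon$ and $0\le\gamma_\xi'\le2\varepsilon$, so both assumptions persist. The perturbation is part of the loss and is known to the statistician. The multipliers depend on $\xi$, so we need a statement that holds for all $\lambda$ at once.

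We use the following result of Alberti, Ambrosio and Cannarsa (1992). For a finite concave function on $\mathbb R^m$, the points at which the superdifferential has dimension at least $d$ form a set of Hausdorff dimension at most $m-d$.

**Theorem 6.1.** *Suppose Assumptions 1.1 and 1.2 hold.*

*(i) For almost every $\xi$, simultaneously for all $M$ and $\lambda$, the first look determines the test and $\mathcal T$ has at most three points. Hence the description of solutions in Theorem 4.1 holds at every strength.*

*(ii) For each $M$ and $(\alpha_0,\beta_0)$, and almost every $\xi$, Problem $P_M$ has exactly one solution.*

**Proof.** Let $\mu_\delta$ be the law of $\tau$ under $P^\pi$. Let $\mathcal E$ be the linear span of the $\mu_\delta$ over Bayes procedures $\delta$.

*Step 1: almost surely, $\dim\mathcal E\le3$ for all $M$ and $\lambda$.* Fix $M$, $n$ and $\xi_{n+1},\xi_{n+2},\dots$. The infimum defining $\Psi$ is a finite concave function of $(\lambda,\xi_1,\dots,\xi_n)$ on all of $\mathbb R^{n+2}$. Every Bayes procedure supplies the supergradient
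$$
\Big(\alpha(\delta),\ \beta(\delta),\ \int f_1\,d\mu_\delta,\ \dots,\ \int f_n\,d\mu_\delta\Big).
$$
The points where the superdifferential has dimension at least three form a set of Hausdorff dimension at most $n-1$. Its projection onto $(\xi_1,\dots,\xi_n)$ is Lebesgue-null. The exceptional set of sequences $\xi$ is the projection of a Borel set, hence measurable, and it is null by Fubini's theorem.

Discard these sets for all $M$ and $n$. The functions $1,f_1,f_2,\dots$ separate finite signed measures on $[0,\infty)$. Four affinely independent laws $\mu_\delta$ would therefore give four affinely independent supergradients for some $n$. This proves the claim.

*Step 2: the first look.* By Lemma 4.2, a Bayes procedure that looks at time $T$ stops there with positive conditional probability. Thus $\mu_{\delta_t}$ is carried by $[t,\infty)$ and has an atom at $t$. These laws, together with the point mass at $0$, are linearly independent. Hence $\mathcal T$ has at most three points.

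*Step 3: later looks.* Since $\mathcal E$ is finite-dimensional, the atoms of all its members lie in one countable set $C$.

Suppose that, with positive probability, a Bayes procedure reaches at its $j$th look a state $\omega=(t,x)$ with more than one optimal action. Put $k=M-j$. By Lemma 4.3, these actions are almost surely look times. As in Lemma 4.1, choose two of them, $T(\omega)<T'(\omega)$, measurably.

Let $\nu_{\omega,S}$ be the conditional $P^\pi$-law of $\tau$ if, from $\omega$, we look at $S$ and then follow the fixed selection. For a Borel set $B$ of tied states, modify the procedure on $B$ to continue in this way, once with $S=T(\omega)$ and once with $S=T'(\omega)$. Both modifications are Bayes, so
$$
\int_B\{\nu_{\omega,T(\omega)}-\nu_{\omega,T'(\omega)}\}\,P^\pi(d\omega)\in\mathcal E .
$$
Since $B$ is arbitrary, testing against $1,f_1,f_2,\dots$ shows that the integrand lies in $\mathcal E$ for almost every tied $\omega$. It has an atom at $T(\omega)$, so $T(\omega)\in C$.

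For fixed $S$, the countable set $C_S$ of atoms of $\nu_{\omega,S}$ does not depend on $\omega$. Indeed, $W(S)$ has a positive conditional density, and the subsequent law depends only on $(S,W(S))$. The atom of $\nu_{\omega,T'(\omega)}$ at $T'(\omega)$ either survives in the integrand or is cancelled there. Hence $T'(\omega)\in C\cup C_{T(\omega)}$.

The pair $(T,T')$ therefore takes countably many values, and some fixed pair is tied with positive probability. For that pair, the function $q$ in (7) is not identically zero, by Lemma 4.2. So for each $t<T$, the real-analytic function (7) is not identically zero and has only countably many zeros. Since $W(\tau_j)$ has a conditional density, the tie has probability zero. This contradiction proves (i).

*Step 4: uniqueness.* Fix $M$ and $(\alpha_0,\beta_0)$. The optimal value of Problem $P_M$ is concave in each $\xi_n$, so almost surely all its partial derivatives exist. Every solution supplies the supergradient $\int f_n\,d\mu_\delta$ in the $n$th coordinate. Thus all solutions have the same law $\mu_\delta$. By Step 2, they give the same weight to each $\delta_t$ and the same total weight to taking no data.

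If the multiplier is nonzero, (1) fixes $\alpha$ or $\beta$. This fixes the division of the no-data weight between acceptance and rejection.

For the multiplier $\lambda=0$, apply the same differentiability argument to $\Psi(0)$. Almost surely all its Bayes procedures have the same law of $\tau$, and hence the same nonrandom first look time. That time is positive because a solution is feasible, and (i) gives uniqueness. □

## 7 Randomization of the First Look

Only the initial choice now remains. In two classical problems, Lemma 4.5 controls that choice as well. Let $\pi_*$ put mass $1/2$ at each of $0$ and $\theta_1$.

**Proposition 7.1.** *Let $L(t,z,\theta)=t$ and $M\ge1$.*

*(i) If $\pi$ is a point mass in $[0,\theta_1]$, Problem $P_M$ has at most one nonrandomized solution.*

*(ii) If $\pi=\pi_*$ and $\alpha_0=\beta_0$, Problem $P_M$ has exactly one solution, and it is nonrandomized.*

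**Proof.** Fix a multiplier and $T\in\mathcal T$. Running $\delta_T$ on the increments of $W$ from $(s,x)$ has risk
$$
R_T(s,x)=\int(s+E_\theta\tau)\,e_\theta(s,x)\,\pi(d\theta)+\lambda_0\alpha(\delta_T)+\lambda_1\beta(\delta_T)e_{\theta_1}(s,x).
$$
This makes sense also for small negative $s$. We have $R_T(s,x)\ge u_{M,T+s}(s,x)$ and $R_T(0,0)=\Psi(\lambda)\le u_{M,T+s}(0,0)$. The gradient of $u_{M,S}$ is jointly continuous in $S$ and the state, so
$$
R_T(s,x)-R_T(0,0)\ge\nabla u_{M,T}(0,0)\cdot(s,x)+o(|s|+|x|).
$$
Hence $\nabla R_T(0,0)=\nabla u_{M,T}(0,0)$. By Proposition 5.1(a) and Lemma 4.5, distinct points of $\mathcal T$ give distinct gradients.

In (i), $R_T$ is determined by $r$, $\lambda_0\alpha$ and $\lambda_1\beta$. These are the same for all solutions, by (1). So at most one $\delta_T$ is a solution.

In (ii), take $\lambda_0=\lambda_1$. By Theorem 4.1, each $\delta_T$ is invariant under (8). Therefore
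$$
R_T=\tfrac12(s+\Psi(\lambda))(1+e_{\theta_1}),
$$
which does not depend on $T$. So $\mathcal T$ has at most one point. No-data procedures are not Bayes, because one look at a small time $t$ achieves $t+2\lambda_0\Phi(-\theta_1\sqrt t/2)<\lambda_0$, where $\Phi$ is the standard normal distribution function. Theorems 3.1 and 4.1 complete the proof. □

The next two results, proved in the Appendix, show that the initial randomization cannot be removed from our theorems.

**Proposition 7.2.** *Let $\pi=\pi_*$ and $L(t,z,\theta)=t^{1/4}$. For every $M$ there is a strength at which no mixture of two nonrandomized procedures solves Problem $P_M$.*

**Proposition 7.3.** *Let $\pi=\pi_*$, $L(t,z,\theta)=t$ and $M=2$. There is a sequence of strengths $(\alpha_0,\beta_0)\to(0,0)$ at which no solution is nonrandomized. With $t_*=2\theta_1^{-2}\log(1/\beta_0)$, every solution gives positive probability both to first looks at $(1+o(1))t_*$ and to first looks at $(4+2\sqrt2+o(1))t_*$.*

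## 8 Concluding Remarks

Under Theorem 4.1 or 6.1, the rule for breaking ties after the first look has no effect on the design. If a search over multipliers jumps across the target strength, the cause is a tie in the initial action, and mixing at most three designs gives a solution. Proposition 7.3 shows that this occurs for an ordinary sample-size criterion.

Our uniqueness results concern finitely many looks, smooth costs and boundedly supported priors. They do not address continuous monitoring. We do not know whether the first look determines the test for linear costs, an arbitrary such prior and $M\ge3$, without perturbation.

## A Appendix

### A.1 Proof of Proposition 7.2

Put $d(\delta)=1-\alpha(\delta)-\beta(\delta)$. Let $\kappa_M$ be the supremum of $d/r$ over nonrandomized procedures in $\mathcal D_M$ that take data, and set $\kappa_0=0$. We prove by induction that $\kappa_{M-1}<\kappa_M<\infty$ and that $\kappa_M$ is attained. Clearly $\kappa_1>0$.

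A procedure in $\mathcal D_M$ with first look $T\le1$ satisfies
$$
d\le\kappa_{M-1}r+C\sqrt T.\tag{10}
$$
For $M=1$, this is the total variation bound for two normal laws. For $M\ge2$, take $\lambda_0=\lambda_1=l=1/\kappa_{M-1}$. Then $r_\lambda=r+l(1-d)$ and $V_{M-1}(0,0)=l$. Monotonicity of $L$ and induction in (3) give
$$
V_k(t+s,x+y)\ge e^{-K|y|-K^2s/2}V_k(t,x)\qquad(s,t\ge0).
$$
Hence $r_\lambda\ge u_{M,T}(0,0)\ge l(1-C\sqrt T)$, which is (10).

Since $r\ge T^{1/4}$, we obtain
$$
d/r\le\kappa_{M-1}+CT^{1/4}\quad(T\le1),\qquad d/r\le T^{-1/4}\quad(T>0).\tag{11}
$$
So $\kappa_M$ is finite. Given $\kappa_M>\kappa_{M-1}$, a maximizing sequence eventually has bounded $r$ and first look times in a compact subset of $(0,\infty)$.

Now take $\lambda_0=\lambda_1=1/\kappa_M$, so that $\Psi(\lambda)=1/\kappa_M$. Along the maximizing sequence, $r_\lambda\to\Psi(\lambda)$. Continuity of $u_{M,T}(0,0)$ gives some $T\in\mathcal T$, and $\delta_T$ attains $\kappa_M$. Inserting a look at $T/2$, as in Remark 4.1, strictly lowers $r_\lambda$. Thus $\kappa_{M+1}>\kappa_M$, completing the induction.

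Keep this last $\lambda$. Immediate acceptance and immediate rejection are Bayes. By Theorem 4.1, the other nonrandomized Bayes procedures are the $\delta_T$, $T\in\mathcal T$. Each is invariant under (8), so it has $\alpha=\beta$. By (11), $\mathcal T$ is bounded away from zero. Hence each also has $d=\kappa_Mr\ge\eta$ for some fixed $\eta>0$.

Choose $\alpha_0=\beta_0$ with $0<1-2\alpha_0<\eta$. Mixing one $\delta_T$ with equal amounts of immediate acceptance and rejection achieves this strength. By Lemma 2.1, every solution is Bayes and has exactly this strength.

No mixture of two nonrandomized Bayes procedures does so. Two no-data procedures give $d=0$, and two procedures with data give $d\ge\eta$. A proper mixture of one of each kind gives $\alpha\ne\beta$. □

### A.2 Proof of Proposition 7.3

By Brownian scaling, take $\theta_1=\sqrt2$. At a first look at time $t$, the log likelihood ratio $Z=\log e_{\theta_1}(t,W(t))$ is normal with variance $2t$. Its mean is $-t$ under $P_0$ and $t$ under $P_{\theta_1}$.

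Take $\lambda=(e^{aN},e^N)$, with $a\in[6,8]$ and $N\to\infty$, and put
$$
\Lambda_0=\frac{2e^{aN}}{1+e^Z},\qquad\Lambda_1=\frac{2e^{N+Z}}{1+e^Z}.
$$
A second-stage likelihood ratio test with conditional errors $\Phi(-b_0)$ and $\Phi(-b_1)$ has length $(b_0+b_1)^2/2$. Therefore $F(t):=u_{2,t}(0,0)=t+E^\pi J$, where
$$
J=\min\Big\{\Lambda_0,\ \Lambda_1,\ \inf_{b_0+b_1>0}\big[\tfrac12(b_0+b_1)^2+\Lambda_0\Phi(-b_0)+\Lambda_1\Phi(-b_1)\big]\Big\}.
$$

*Two first look times tie.* The choice $b_i=(2\log^+\Lambda_i)^{1/2}$ shows that $J\le CN$. If $N^{-1}\log\Lambda_i\to A_i>0$ for both $i$, then
$$
J/N\to(\sqrt{A_0}+\sqrt{A_1})^2.
$$
The same choice gives the upper bound, and $\Lambda_i\Phi(-b_i)\le CN$ gives the lower bound. If either limit $A_i$ is negative, then $J\to0$.

Consequently, along sequences on which the parameter converges to $a$ and $t/N\to s$,
$$
\liminf\frac{F(t)}N\ \ge\ G_a(s):=s+\tfrac12(1+\sqrt{a-s})^2I_{[s<a]}+\tfrac12(\sqrt a+\sqrt{1-s})^2I_{[s<1]},
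$$
with convergence to $G_a(s)$ if $s\notin\{1,a\}$.

The function $G_a$ is right-continuous and exceeds $a$ on $[0,1)\cup(a,\infty)$. It is strictly concave on $[1,a)$, with left limit $a+1/2$ at $a$. Its minimum can therefore occur only at $1$ or $a$, where
$$
G_a(1)=1+a/2+\sqrt{a-1},\qquad G_a(a)=a.
$$
The second value is smaller at $a=6$, and the first is smaller at $a=8$. In $[6,8]$ they agree only at $a_*=4+2\sqrt2$.

For large $N$, it follows by compactness that, for all $a\in[6,8]$, the minimum of $F$ is attained only at *early* times in $[N/2,2N]$ or *late* times in $[5N,9N]$. No-data procedures have risk at least $e^N$ and are not Bayes. The minima over the two ranges are continuous in $a$, so they agree at some $a_N$. Necessarily $a_N\to a_*$. With $a=a_N$, early minimizers satisfy $t/N\to1$, late minimizers satisfy $t/N\to a_*$, and $\Psi(\lambda)/N\to a_*$.

*The two kinds have different strengths.* Let $\beta'$ be the conditional type II error after the first look, so that $\lambda_1\beta=E^\pi[\Lambda_1\beta']$. When sampling continues, the first-order condition in $b_1$ is $\Lambda_1\phi(b_1)=b_0+b_1$, where $\phi=\Phi'$. Hence
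$$
\Lambda_1\beta'=(b_0+b_1)\,\Phi(-b_1)/\phi(b_1).\tag{12}
$$
On $[Z\ge0]$ we have $\Lambda_1\ge e^N$ and $J\le CN$. For large $N$, the procedure therefore either rejects at once or continues with $b_1\ge\sqrt N$.

For a late minimizer, $E^\pi J=\Psi(\lambda)-t=o(N)$. On $[Z\ge0]$, (12) gives $\Lambda_1\beta'\le(2J/N)^{1/2}$, whose mean tends to zero. The event $[-2N<Z<0]$ has exponentially small probability, and on it $\Lambda_1\beta'\le CN$. On $[Z\le-2N]$ we have $\Lambda_1\le2e^{-N}$. Thus $\lambda_1\beta\to0$, uniformly over late minimizers.

For an early minimizer, $P^\pi(0\le Z\le3N)\to1/2$. On that event both $\Lambda_i$ are at least $e^N$, so sampling continues with $b_0,b_1\ge\sqrt N$. Then (12) is at least $1-o(1)$. Thus $\lambda_1\beta\ge1/2-o(1)$, uniformly over early minimizers.

Mix one early and one late procedure so that $\lambda_1\beta=1/4$, and let $(\alpha_0,\beta_0)$ be the resulting strength. Then $\beta_0=e^{-N}/4$ and $0<\alpha_0\le\Psi(\lambda)/\lambda_0\to0$, and $t_*\sim N$. By Lemma 2.1, every solution is Bayes and has $\lambda_1\beta=1/4$. By Theorem 4.1, it is a mixture of early and late procedures. The two estimates show that it gives positive weight to both kinds. □
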